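# A Short Proof of Nash Convergence for Learning with Policy Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Lesser showed that gradient ascent with policy prediction converges to a Nash equilibrium in every two-player, two-action, general-sum game. This paper gives a short, self-contained proof of their theorem that needs no eigenvalues or phase portraits. Depending on one sign, either both strategies are eventually monotone or the dynamics contract a weighted distance. Neither argument has to follow the trajectory along the boundary of the strategy space. The same ideas also cover play against an opponent who does not predict, and self-play with a small constant step size.

## Introduction

When several agents learn at once, each is adapting to a moving target, and their strategies may never settle. Even with two players and two actions, gradient ascent can cycle forever (Singh, Kearns, and Mansour 2000). One remedy is to vary the learning rate (Bowling and Veloso 2002). Another, due to Zhang and Lesser (2010), is to respond to a forecast of the opponent's strategy. Their main theorem says that the resulting algorithm, IGA-PP, converges to a Nash equilibrium in all such games.

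The original proof distinguishes three types of unconstrained dynamics by their eigenvalues. Two of the types are divided again according to whether the center of the phase portrait is inside, on the boundary of, or outside the unit square. Trajectories are then traced through quadrants and along edges, and three of the subcases are referred to the analysis of plain gradient ascent. Later work addresses neighboring problems. Letcher et al. (2019) prove local convergence of the unconstrained rule in differentiable games. Song, Wang, and Zhang (2019) prove convergence with a finite step size for a modified algorithm, using the same three types and an extragradient estimate. We know of no other proof of the original theorem.

In this paper, we replace the geometric analysis with one identity and one inequality, both valid for the constrained dynamics. The identity shows that, when the players' interaction coefficients do not have opposite signs, both strategies are eventually monotone. Eventual monotonicity is classical for smooth planar cooperative systems (Hirsch 1985). Our contribution is a direct derivation that tolerates the discontinuous projection and includes the degenerate games. The inequality handles all other games. It is the standard contraction estimate for strongly monotone projected systems (Nagurney and Zhang 1996), taken in the norm that underlies the ellipses of Singh, Kearns, and Mansour (2000) and the rescaling of Song, Wang, and Zhang (2019). Both are proved here from the definitions.

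We begin by recalling the games and the algorithm. We then prove the theorem under the original conditions on the prediction length, and finish with two extensions on which the main proof does not depend.

## Notation

- $\Delta=[0,1]$ is the strategy space of each player.
- $\Pi_\Delta[z]$ is the point of $\Delta$ nearest to $z$.
- $P_\Delta(z,v)=\lim_{\eta\downarrow0}(\Pi_\Delta[z+\eta v]-z)/\eta$ is the projected velocity at $z\in\Delta$. It equals $0$ if $v$ points outward ($z=0$ and $v<0$, or $z=1$ and $v>0$), and it equals $v$ otherwise.

## Gradient Ascent

### Normal-Form Games

Let $(r_{ij})$ and $(c_{ij})$ be the $2\times2$ payoff matrices of the row and column players, who choose their first actions with probabilities $\alpha$ and $\beta$. Each player's expected payoff is affine in that player's own probability. The two slopes are

$$p=u_r\beta+b_r,\qquad q=u_c\alpha+b_c, \tag{1}$$

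where

$$\begin{aligned}
u_r&=r_{11}+r_{22}-r_{12}-r_{21}, & b_r&=r_{12}-r_{22},\\
u_c&=c_{11}+c_{22}-c_{12}-c_{21}, & b_c&=c_{21}-c_{22}.
\end{aligned}$$

A point maximizes an affine function on $\Delta$ exactly when the slope is zero or points outward there. Hence $(\alpha,\beta)$ is a Nash equilibrium if and only if

$$P_\Delta(\alpha,p)=P_\Delta(\beta,q)=0. \tag{2}$$

### Learning in Iterated Games

Under gradient ascent with step size $\eta$, the players repeatedly move to $\Pi_\Delta[\alpha+\eta p]$ and $\Pi_\Delta[\beta+\eta q]$. The limit $\eta\to0$ is called Infinitesimal Gradient Ascent (IGA).

## Gradient Ascent With Policy Prediction

With prediction length $\gamma$, the row player evaluates its slope at the forecast $\beta+\gamma q$, and the column player at $\alpha+\gamma p$. The predicted gradients are therefore

$$F=p+\gamma u_rq,\qquad G=q+\gamma u_cp. \tag{3}$$

Writing $F_k,G_k$ for their values at $(\alpha_k,\beta_k)$, the update is

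$$\alpha_{k+1}=\Pi_\Delta[\alpha_k+\eta F_k],\qquad \beta_{k+1}=\Pi_\Delta[\beta_k+\eta G_k]. \tag{4}$$

IGA-PP is this rule with an infinitesimal step size:

$$\dot\alpha=P_\Delta(\alpha,F),\qquad \dot\beta=P_\Delta(\beta,G). \tag{5}$$

As usual, a *trajectory* is a locally absolutely continuous curve $[0,\infty)\to\Delta^2$ that satisfies Equation 5 almost everywhere, and statements about derivatives are meant in that sense. The projection of a Lipschitz field on a convex polyhedron has exactly one trajectory from each initial point (Dupuis and Nagurney 1993). Our arguments apply to any trajectory and do not use this fact.

A *rest point* is a point where both right-hand sides of Equation 5 vanish. Equivalently, it is a fixed point of Equation 4, for any $\eta>0$.

Zhang and Lesser make "sufficiently small $\gamma$" precise by three conditions, which in our notation read as follows.

**Condition 1:** $\gamma>0$.

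**Condition 2:** $\gamma^2u_ru_c\ne1$.

**Condition 3:** at each corner of $\Delta^2$, $p\neq0$ implies $pF>0$, and $q\ne0$ implies $qG>0$.

Every small enough $\gamma>0$ satisfies all three, because $(F,G)\to(p,q)$ at the four corners as $\gamma\to0$.

For fixed $\beta$, the slope $p$ is constant and $F$ is affine in $\alpha$. So the first implication in Condition 3 holds whenever $\beta\in\{0,1\}$. Likewise, the second holds whenever $\alpha\in\{0,1\}$. We use the condition in this form.

## Analysis of IGA-PP

**Theorem 1** (Zhang and Lesser 2010). *Fix any two-player, two-action, general-sum game, and let $\gamma$ satisfy Conditions 1–3. From every initial strategy pair, the IGA-PP trajectory converges to a Nash equilibrium.*

Lemmas 1 and 2 show that a limit must be an equilibrium. Lemmas 3 and 4 show that the limit exists.

**Lemma 1.** *Under Conditions 2 and 3, every rest point is a Nash equilibrium.*

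*Proof.* Whether $P_\Delta(z,v)$ vanishes depends on $v$ only through its sign. By Equation 2 and symmetry, it is enough to show that $p\ne0$ implies $pF>0$ at a rest point.

If $\beta\in\{0,1\}$, this is Condition 3. Otherwise $G=0$, so $F=(1-\gamma^2u_ru_c)p\ne0$, and hence $\alpha\in\{0,1\}$. Now Condition 3 and $G=0$ force $q=0$, so $F=p$. □

**Lemma 2.** *The limit of a convergent trajectory is a rest point.*

*Proof.* If $F>0$ and $\alpha<1$ at the limit, then eventually $\dot\alpha=F$ stays above a positive constant. This is impossible because $\alpha$ is bounded. The same argument excludes $F<0$ with $\alpha>0$, and applies equally to $G$ and $\beta$. □

Put $\kappa=\gamma u_ru_c$. By Equations 1 and 3,

$$F=\kappa\alpha+u_r\beta+\text{const},\qquad G=u_c\alpha+\kappa\beta+\text{const}. \tag{6}$$

There are two cases:

- $u_ru_c\ge0$, where the strategies are eventually monotone;
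- $u_ru_c<0$, where the dynamics contract.

**Lemma 3.** *If $u_ru_c\geq0$, every trajectory converges.*

*Proof.* The projection either keeps a velocity or replaces it by zero. Thus $\dot\alpha=aF$ and $\dot\beta=bG$, where $a(t),b(t)\in\{0,1\}$ are the indicators of $\dot\alpha\ne0$ and $\dot\beta\ne0$. By Equation 6,

$$\begin{aligned}
\frac{d}{dt}(FG)&=(\kappa\dot\alpha+u_r\dot\beta)G+F(u_c\dot\alpha+\kappa\dot\beta)\\
&=\kappa(a+b)FG+u_c\dot\alpha^2+u_r\dot\beta^2.
\end{aligned}$$

With the positive integrating factor $w(t)=\exp\big(-\kappa\int_0^t(a+b)\,ds\big)$, this becomes

$$\frac{d}{dt}(wFG)=w\,\big(u_c\dot\alpha^2+u_r\dot\beta^2\big). \tag{7}$$

Since $u_r$ and $u_c$ do not have opposite signs, $wFG$ is monotone. So from some time on, it is either never zero or always zero.

If it is never zero, the continuous functions $F$ and $G$ keep their signs. If it is always zero, Equation 7 gives $\dot q=u_c\dot\alpha=0$ and $\dot p=u_r\dot\beta=0$, so $F$ and $G$ are constant. Either way, $\alpha$ and $\beta$ are eventually monotone. Being bounded, they converge. □

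**Lemma 4.** *If $u_ru_c<0$ and $\gamma>0$, every trajectory converges.*

*Proof.* The projection removes only outward velocities, so

$$(z-z')P_\Delta(z,v)\le(z-z')v\qquad\text{for all } z,z'\in\Delta.$$

Fix $h\in[0,1]$, and let $x=\alpha(t+h)-\alpha(t)$ and $y=\beta(t+h)-\beta(t)$. Apply this inequality at times $t+h$ and $t$, taking $z'$ to be the strategy at the other time. Adding and using Equation 6 gives

$$x\dot x\le x(\kappa x+u_ry),\qquad y\dot y\le y(u_cx+\kappa y). \tag{8}$$

Let $D=|u_c|x^2+|u_r|y^2$. The cross terms cancel because $|u_c|u_r+|u_r|u_c=0$, leaving

$$\dot D\le2\kappa D.$$

Hence $D(t)\le(|u_c|+|u_r|)e^{2\kappa t}$. It follows that $|x|,|y|\le Ce^{\kappa t}$, with $C$ independent of $t$ and $h$. Since $\kappa<0$, summing over consecutive unit intervals shows that after time $t$ each strategy stays within $Ce^{\kappa t}/(1-e^\kappa)$ of its value at $t$. Both strategies converge by Cauchy's criterion. □

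*Proof of Theorem 1.* The trajectory converges by Lemma 3 or 4. Its limit is a rest point by Lemma 2, and hence a Nash equilibrium by Lemma 1. □

The proof shows that the strategies converge for every $\gamma>0$. Conditions 2 and 3 serve only to make the limit an equilibrium.

Zhang and Lesser also state the following result, omitting its proof.

**Theorem 2.** *The conclusion of Theorem 1 remains true when one of the two players follows IGA instead of IGA-PP.*

*Proof.* By symmetry, let the column player follow IGA. Then $G$ is replaced by $q$ in the dynamics, and the term $\kappa\beta$ disappears from Equation 6.

At a rest point, $P_\Delta(\beta,q)=0$ by definition. Also, $p\neq0$ implies $pF>0$: either $\beta\in\{0,1\}$ and Condition 3 applies, or $q=0$ and $F=p$. So Lemma 1 still holds. Lemma 2 is unchanged, and Lemma 3 holds with $a$ in place of $a+b$.

It remains to prove convergence when $u_ru_c<0$. The update in Equation 4 is a continuous self-map of the square, so by Brouwer's theorem it has a fixed point $(\alpha^*,\beta^*)$. Compare the trajectory with this constant one by setting $x=\alpha-\alpha^*$ and $y=\beta-\beta^*$. Equation 8 holds without the term $\kappa y$, so

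$$\dot D\le2\kappa|u_c|x^2\le 0.$$

Thus $D$ converges and $\int_0^\infty x^2\,dt<\infty$. As $x^2$ is Lipschitz in $t$, it tends to $0$. Therefore $y^2$ converges, and since $y$ is continuous, so does $y$. □

## A Practical Step Size

An implementation uses Equation 4 with a positive step size. The same two cases cover this setting, with no change to the algorithm.

**Theorem 3.** *Let $\gamma$ satisfy Conditions 1–3, and let $\eta>0$ satisfy*

$$\eta^2u_ru_c\le1\ \text{ if } u_ru_c\ge0,\qquad \eta<\frac{2\gamma}{1+\gamma^2|u_ru_c|}\ \text{ if } u_ru_c<0.$$

*From every initial strategy pair, the iterates of Equation 4 converge to a Nash equilibrium.*

*Proof.* The update is continuous, so a limit is a rest point and Lemma 1 applies. We need only prove convergence.

Suppose $u_ru_c\ge0$. Exchanging the names of the row player's actions negates both $u_r$ and $u_c$, so we may assume $u_r,u_c\ge0$. At each step, $\alpha_{k+1}-\alpha_k=aF_k$ and $\beta_{k+1}-\beta_k=bG_k$ for some $a,b\in[0,\eta]$. Hence

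$$F_{k+1}=(1+\kappa a)F_k+u_rbG_k,\qquad G_{k+1}=u_caF_k+(1+\kappa b)G_k.$$

All the coefficients are nonnegative. So if $F_k$ and $G_k$ are ever both nonnegative or both nonpositive, they remain so.

Otherwise $F_kG_k<0$ for every $k$, and the two signs can only flip together. (Wang et al. (2025) use a similar count of sign flips for exponential weights.) Such a flip requires $|F_k|<\eta u_r|G_k|$ and $|G_k|<\eta u_c|F_k|$, which contradicts $\eta^2u_ru_c\le1$. In both situations the strategies are eventually monotone, and they converge.

Suppose $u_ru_c<0$. Before projection, the update sends the difference $(x,y)$ of two strategy pairs to

$$\big((1+\eta\kappa)x+\eta u_ry,\ \ \eta u_cx+(1+\eta\kappa)y\big).$$

This multiplies $D=|u_c|x^2+|u_r|y^2$ by $(1+\eta\kappa)^2+\eta^2|u_ru_c|$, which is less than $1$ by the bound on $\eta$. Projection increases neither $|x|$ nor $|y|$. The update is therefore a contraction of the square in the norm $\sqrt D$, and its iterates converge. □

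## Conclusion

We have proved the Nash convergence of IGA-PP for all two-player, two-action games and all initial strategies, under the original conditions on the prediction length. Convergence rests on two elementary properties of the projection. It either keeps or cancels a velocity, which gives eventual monotonicity when $u_ru_c\ge0$. It cancels only outward velocities, which gives contraction when $u_ru_c<0$. The same division into cases proves convergence against IGA and with a small constant step size.
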